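# Tight Bounds on the Number of Clocks in Timed Automata Encodings of Temporal Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many clocks are needed to encode temporal planning, with $\epsilon$-separation and without self-overlap, as a network of timed automata. The verified encoding of Wang and Abdulaziz uses $2N$ clocks for $N$ ground actions. For problems with bounded integer fluents, we give an exact polynomial-time encoding with $\lfloor(3N+S)/2\rfloor$ clocks, where $S$ counts the actions that admit a duration strictly between $0$ and $\epsilon$. For every $N$ and $S$, encodings that reproduce the timing of plans need this many clocks in the worst case. For propositional problems with $S=0$ and integer constants at most $C$, we thereby decide solvability in time $C^{\lfloor 3N/2\rfloor}N^{O(N)}$, up to a polynomial factor. The coefficient $3/2$ is optimal under the Strong Exponential Time Hypothesis. Under the nondeterministic version of that hypothesis, it is also optimal for checking unsolvability certificates of any format.

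## 1 Introduction

In temporal planning, one schedules durative *actions* so that they lead from an *initial state* to a *goal*. Actions may run concurrently, but starts and ends that interfere with one another must be at least $\epsilon$ apart [11, 12]. When no plan exists, one would like evidence of this that can be checked independently.

Wang and Abdulaziz [17] obtain such evidence through a formally verified encoding into timed automata, followed by a model checker and a verified certificate checker [18]. Their encoding gives every action two clocks, one for its start and one for its end. Earlier encodings enforce separation with a global lock [5, 14], but they lose the plans in which independent events happen together. The number of clocks matters: it is the dimension of the zones in a certificate, and the exponent of the largest constant in the size of the region graph.

We ask how many of these $2N$ clocks are needed. Call an action *short* if it admits a duration in the open interval $(0,\epsilon)$, and let $S$ be the number of short actions. As $\epsilon$ is meant to be a small tolerance, $S=0$ is the usual case. Throughout, actions are ground and may not overlap themselves, as in [17]. Our contributions are:

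1. An exact encoding with $\lfloor(3N+S)/2\rfloor$ clocks for problems with bounded integer fluents (Sections 3 and 4). When $S=0$, this removes a quarter of the clocks.
2. A matching worst-case lower bound, for all $N$ and $S$, on encodings that reproduce the timing of plans (Section 5.1). It allows any number of discrete states.
3. A conditional lower bound for all algorithms and certificate formats (Section 5.2). For propositional problems with $S=0$ and integer constants at most $C$, our encoding lowers the factor $C^{2N}$ in the cost of deciding solvability to $C^{\lfloor3N/2\rfloor}$. Under the Strong Exponential Time Hypothesis, no algorithm achieves $C^{(3/2-\delta)N}$ for a fixed $\delta>0$, even with extra polynomial and $N^{O(N)}$ factors. Under its nondeterministic version, no certificate checker does.

## 2 Background and Definitions

**Temporal Planning.** We use the formalism of [17]. Times are rational, and $\epsilon>0$ is part of the problem.

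**Definition 1 (Planning problem).** A problem $\Pi$ has propositions, numeric fluents, an initial state, a goal and $N\ge1$ actions. An action $a$ has two *snap actions* $a_{start}$ and $a_{end}$, an invariant, and an interval $D_a$ of admissible durations with rational endpoints. A snap action has a conjunctive precondition, adds and deletes propositions, and updates fluents.

Two snap actions *interfere* if one adds or deletes a proposition that the other requires, one adds a proposition that the other deletes, or one writes a fluent that the other reads or writes.

The problem is *bounded* if its fluent expressions use integers and no division, and it comes with finite intervals containing all values that the fluents take in valid plans. It is *propositional* if it has no fluents.

**Definition 2 (Valid plan).** A *plan* is a finite set of *executions* $(a,s,e)$ with $0\le s\le e$. Such an execution has the *events* $(a_{start},s)$ and $(a_{end},e)$. The snap actions that have an event at time $t$, if there are any, form the *happening* at $t$. A plan is *valid* if the following hold.

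- **(V1)** Each execution has $e-s\in D_a$, and distinct executions of one action occupy disjoint closed intervals.
- **(V2)** Distinct events whose snap actions interfere are at least $\epsilon$ apart.
- **(V3)** When the happenings are applied in order to the initial state, the final state satisfies the goal. The state before the happening at $t$ satisfies the preconditions of its members and the invariants of all executions with $s<t\le e$.

Like the guards in [17], (V2) also applies to two events of a snap action that interferes with itself.

**Example 1.** Let $a$ and $b$ have fixed duration $d\ge2\epsilon$. Suppose that $a_{end}$ adds a proposition which $b_{start}$ deletes, and that there are no other effects, conditions or goals. Take $0<\varphi<\varphi'<\varphi''<\epsilon$. With the origin of time moved for readability, execute

- $a$ during $[\varphi'-d,\ \varphi']$ and $[\varphi'',\ \varphi''+d]$;
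- $b$ during $[\varphi+\epsilon-d,\ \varphi+\epsilon]$ and $[\varphi'+\epsilon,\ \varphi'+\epsilon+d]$.

The events that touch the proposition occur at $\varphi+\epsilon-d$, $\varphi'$, $\varphi'+\epsilon$ and $\varphi''+d$, so the plan is valid. Just after $\varphi''$, three constraints are pending, and each is met with equality. They are the first duration of $b$, the separation from $a_{end}$ to $b_{start}$, and the second duration of $a$.

**Timed Automata.** A *network* consists of timed automata [2] with bounded integer variables and clocks. Transitions test and update variables, compare clocks with rational constants, and reset clocks to $0$. Time cannot pass in *urgent* locations. A *discrete state* consists of the current locations and variable values. A finite run is *accepting* if it ends in a designated goal location.

We label some transitions with snap actions. The *trace* of a run is the set of pairs $(\alpha,t)$ such that the run takes a transition labelled $\alpha$ at time $t$.

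**Definition 3 (Exact and faithful networks).** A network is *exact* for $\Pi$ if the traces of its accepting runs are precisely the event sets of the valid plans. It is *faithful* if:

- **(F1)** the event set of every valid plan is, up to a shift in time, the trace of an accepting run; and
- **(F2)** every accepting trace without simultaneous events is the event set of a plan satisfying (V1) and (V2).

Exact networks are faithful. So is the network of [17]: its correctness proof constructs the runs in (F1), and its duration and mutex guards enforce (F2).

## 3 Encoding

Our clocks belong to a common pool, and discrete variables record what each one currently measures. A clock can measure the time since an action started. It can also be reset $\epsilon$ *before* the action ends, in which case it serves both the duration constraint and a separation constraint.

An action that is not short is either *instantaneous* ($D_a\subseteq\{0\}$) or *long* ($D_a\subseteq[\epsilon,\infty)$). If the two snap actions of an instantaneous action interfere, we discard that action. Otherwise we move the conditions and effects of its end into its start. This does not change the valid plans.

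**Definition 4 (Conflict).** Snap actions $\alpha$ and $\beta$ *conflict* if they interfere, except when both are the end of the same long action.

By (V1), two ends of a long action are always more than $\epsilon$ apart, so only conflicts need checking. Note that *an end which conflicts with itself belongs to a short action*.

**Definition 5 (Clocks and variables).** There are $K=\lfloor(3N+S)/2\rfloor$ clocks. Besides the propositions and fluents, there are the following variables, where $x$ ranges over the clocks.

- For each action $a$, the variable $mode(a)$ is $idle$, $since(x)$ or $until(x)$. It is initially $idle$.
- For each snap action $\alpha$, and for one extra symbol $\alpha=\star$, the variable $watch(\alpha)$ is $clear$, $open$ or a clock $x$. It is initially $clear$.

We regard $\star$ as occurring in every happening. It is used to keep happenings at distinct times.

**Definition 6 (Network for a planning problem).** The network $\mathcal T(\Pi)$ is a single automaton that alternates between delays and *steps*. A step takes no time and has four phases. During a step, the symbol $new$ may be used as a clock with value $0$.

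1. *Release.* For any $\alpha$ whose watch is a clock $x$ with $x\ge\epsilon$, it may set $watch(\alpha):=clear$. For $\alpha=\star$, the test is $x>0$ instead.

2. *Happen.* It chooses a set $B$ of snap actions, and skips this phase if $B$ is empty. Otherwise it checks that:
   - $\star$ and all snap actions that conflict with a member of $B$ are $clear$;
   - no two distinct members of $B$ interfere;
   - the preconditions of $B$ and the invariants of all non-idle actions hold.

   It applies the effects of each $\alpha\in B$ on a transition labelled $\alpha$, and sets $watch(\alpha):=open$ for $\alpha\in B\cup\{\star\}$. Each action $a$ with a snap action in $B$ must follow one row of this table.

   | in $B$ | old mode | guard | new mode |
   |---|---|---|---|
   | start and end | $idle$ | $0\in D_a$ | $idle$ |
   | start only | $idle$ | none | $since(new)$ |
   | start only | $idle$ | $\epsilon-x\in D_a$ | $until(x)$ |
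   | end only | $since(x)$ | $x\in D_a$ | $idle$ |
   | end only | $until(x)$ | $x=\epsilon$ | $idle$ |

3. *Point.* For any $\alpha$, it may set $watch(\alpha):=new$. For any $a$ in mode $since(x)$ with $x+\epsilon\in D_a$, it may set $mode(a):=until(new)$.

4. *Reset.* It may choose a clock that occurs in no mode, reset it, and substitute it for $new$. It must do so if $new$ was used.

Between steps, the automaton may enter its goal location if all actions are idle and the goal of $\Pi$ holds.

Each phase is a pass over the actions through urgent locations, with $B$ stored in $2N$ Boolean variables. Testing a clock named by a variable takes one transition per clock. Thus $\mathcal T(\Pi)$ can be built in polynomial time.

## 4 Correctness

The main task is to show that $K$ clocks suffice to follow every valid plan. We first identify the intervals that have to be measured.

**Definition 7 (Critical gaps).** Fix a valid plan. A *gap* is an interval $[t,t']$, with $t<t'$, such that an event at $t$ conflicts with an event at $t'$. It is *critical* if it contains no other gap, and it *covers* $\tau$ if $t\le\tau<t'$. For each critical gap we fix one such pair of events, its *source* and *target*. We use the same words for their snap actions.

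**Definition 8 (Measurements).** The *measurements* of the plan are the following half-open intervals.

- Each critical gap $[t,t']$ has a *timer*. This is $[t'-\epsilon,t')$ if the source and target are both ends, and $[t,t+\epsilon)$ otherwise. By (V2), the timer lies within the gap.
- An execution $(a,s,e)$ is *predicted* if its end event is the target of a critical gap whose source is an end. Its *stopwatch* is $[s,e-\epsilon)$ if it is predicted, and $[s,e)$ otherwise. Empty stopwatches are omitted.
- Each happening time $t$ has a *tick* $[t,t+\eta)$. Here $\eta>0$ is smaller than the distance between any two distinct numbers among the happening times and the endpoints of timers and stopwatches.

**Theorem 1.** *Let $\Pi$ be a bounded problem with $N$ actions, $S$ of them short. Then $\mathcal T(\Pi)$ is exact for $\Pi$, is computable in polynomial time, and has at most $\lfloor(3N+S)/2\rfloor$ clocks.*

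*Proof sketch (Appendix A has the full proof).* The critical gaps that cover a given time share no snap action. A running action cannot have its end as the source of such a gap to another snap action while its start is also a target. A charging argument then bounds the number of clocks in use by $2$ per short action and $3/2$ per other action. ∎

**Corollary 1.** *Let $\Pi$ be propositional, and let $\epsilon$ and all duration bounds be integers at most $C$. Then solvability is decidable in time $C^{\lfloor(3N+S)/2\rfloor}N^{O(N)}|\Pi|^{O(1)}$.*

*Proof.* A reachable propositional state is determined by which snap actions have been applied and by the order of their last applications. Hence $\mathcal T(\Pi)$ has $N^{O(N)}|\Pi|^{O(1)}$ reachable discrete states. With $K$ clocks and integer constants at most $C$, there are at most $K!\,2^K(2C+2)^K$ clock regions, and reachability is decided by searching the region graph [2]. ∎

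## 5 Lower Bounds

### 5.1 Faithful Encodings

**Theorem 2.** *Let $0\le S\le N$, and let $\epsilon>0$ and $d\ge2\epsilon$ be rational. There is a propositional problem with $S$ short actions and $N-S$ actions of duration $d$ for which every faithful network has at least $K=\lfloor(3N+S)/2\rfloor$ clocks.*

*Proof.* Take $\lfloor(N-S)/2\rfloor$ disjoint copies of Example 1. If $N-S$ is odd, add one action of duration $d$ without conditions or effects. Add $S$ actions with duration interval $[0,\epsilon]$. Each of their snap actions requires and adds its own initially true proposition, and so interferes only with itself. The goal is empty.

Suppose a faithful network has fewer than $K$ clocks. Rescale time so that $\epsilon$, $d$ and all its clock constants are integers. Choose $0<\varphi_1<\dots<\varphi_K<\tau<1$, and use each $\varphi_i$ once, as follows.

- Each copy of Example 1 receives three values and uses the plan given there.
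- The unpaired action receives one value $\varphi$ and runs during $[\varphi,\varphi+d]$.
- Each short action receives two values $\varphi<\varphi'$ and runs during $[\varphi,\varphi']$ and $[\varphi+\epsilon,\varphi'+\epsilon]$.

Up to a shift, this is a valid plan without simultaneous events. For each $i$ it has a *tight pair*: an event before $\tau$ and an event after $\tau$, both at times congruent to $\varphi_i$ modulo $1$, which (V1) or (V2) forbids to be any closer.

By (F1) there is an accepting run with this trace, once its time axis is shifted. For each clock $x$, let $r_x$ be the time of its last reset up to $\tau$, or the start of the run if there is none. Some $\varphi_i$ is congruent modulo $1$ to none of the $r_x$. Hence there is a piecewise linear increasing bijection $\psi:\mathbb Q\to\mathbb Q$ such that

$$\psi(t+1)=\psi(t)+1,\qquad \psi(\tau)=\tau,\qquad \psi(r_x)=r_x\ \text{ for all }x,\qquad \psi(\varphi_i)<\varphi_i .$$

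Move each transition taken at a time $t>\tau$ to time $\psi(t)$. For every integer $c$ and comparison $\bowtie$, we have $t-r\bowtie c$ if and only if $\psi(t)-\psi(r)\bowtie c$. When a clock is read after $\tau$, its last reset is either at $r_x$ or is itself moved by $\psi$. So all guards keep their truth values. Zero delays remain zero, so urgency is respected.

We obtain an accepting run whose events are at distinct times and in the same order as before. Its $i$-th tight pair is now too close, which contradicts (F2). ∎

The same proof applies if the network may also test differences of clocks.

### 5.2 Arbitrary Encodings and Certificates

An encoding used to certify unsolvability does not have to be faithful. We now assume nothing about the method.

The Strong Exponential Time Hypothesis (SETH) [16] states that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$. Its nondeterministic version (NSETH) [8] states the same for nondeterministic algorithms that recognise unsatisfiable formulas.

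Let $\mathcal P$ be the class of propositional problems without short actions in which $\epsilon$ and the duration bounds are integers. Let $C$ denote the largest of these integers.

**Theorem 3.** *Fix $\delta>0$ and $c>0$, and put $T(\Pi)=C^{(3/2-\delta)N}N^{cN}|\Pi|^c$.*

1. *Under SETH, solvability on $\mathcal P$ cannot be decided in time $O(T(\Pi))$.*
2. *Under NSETH, there is no sound checker that accepts, for every unsolvable $\Pi\in\mathcal P$, some certificate of unsolvability in time $O(T(\Pi))$.*

*Proof sketch (Appendix B has the full proof).* Tokens circulate along a conveyor belt of actions whose duration is just below $2\epsilon$. Each action can take a new token every $2\epsilon$. A token needs almost $3\epsilon$ to pass an action, because the handover costs another $\epsilon$. So $N$ actions carry almost $3N/2$ tokens. Each token stores almost $\log C$ bits of a truth assignment in the delay it has accumulated. A further $o(N)$ actions impose these delays and check a formula. ∎

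**Corollary 2.** *Assume SETH and fix $\delta>0$. No polynomial-time encoding of $\mathcal P$ turns solvability into reachability in networks with at most $(3/2-\delta)N$ clocks, integer clock constants at most $CN^{O(1)}$, and $N^{O(N)}|\Pi|^{O(1)}$ reachable discrete states.*

*Proof.* Searching the region graph would contradict Theorem 3. ∎

Both our encoding and that of [17] meet the conditions on constants and discrete states.

## 6 Discussion

For problems with bounded integer fluents, the worst-case number of clocks in a faithful encoding is exactly $\lfloor(3N+S)/2\rfloor$. The $2N$ clocks of Wang and Abdulaziz are therefore optimal in the worst case when all actions are short, and can be reduced otherwise. Their encoding, which builds on Heinz et al. [14] and Gigante et al. [12], gives the best earlier bound in terms of $N$ that we know for this semantics. We know of no earlier lower bound.

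Gigante et al. show that planning without self-overlap is PSPACE-complete both under $\epsilon$-separation and when interfering events need only occur at different times. In the latter semantics $N$ clocks suffice. One resets an action's clock at both its events, and requires all clocks to be positive at each happening after the first. The proof of Corollary 1 then gives the factor $C^N$. Under SETH, Theorem 3 thus separates the two semantics.

Several of our tools come from elsewhere. Reusing inactive clocks and merging equal ones goes back to Daws and Yovine [10], and Guha et al. [13] minimise the clocks of a given automaton up to timed bisimulation. Our $until$ mode is a form of the event-predicting clocks of Alur, Fix and Henzinger [3]. Theorem 2 uses a standard argument about fractional parts, related to those in [6, 15]; the map $\psi$ is a timed automorphism in the sense of [9].

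In Appendix B, we force numbers to be equal through their sums and sums of squares. This is Behrend's idea [4], which Abboud et al. [1] used in a SETH lower bound for Subset Sum. Bringmann, Dürr and Węgrzycki [7] prove related tight bounds for multi-machine scheduling. The new ingredients here are the structure of critical gaps and the conveyor belt, which both lead to the coefficient $3/2$.

We have neither mechanised nor implemented our encoding. It saves clocks by adding nondeterminism and discrete states, so we make no claim about its practical speed. Two questions remain open. First, Theorem 2 holds however small $\epsilon/d$ is, whereas all durations but one in the proof of Theorem 3 lie in $[\epsilon,2\epsilon]$. Solvability may be easier when $\epsilon$ is negligible. Second, when short actions are allowed, our results only place the best coefficient for propositional solvability under SETH between $3/2$ and $2$.

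## A Proof of Theorem 1

For the two lemmas, fix a valid plan. We repeatedly use this observation:

$(*)$ *Neither the source nor the target snap action of a critical gap $[t,t']$ occurs in $(t,t')$.*

Indeed, an occurrence at $u$ would give the smaller gap $[u,t']$ or $[t,u]$.

**Lemma 1.** *Consider the critical gaps that cover a time $\tau$.*

1. *No two of them have a snap action in common.*
2. *Let $(a,s,e)$ be an execution with $s\le\tau<e$. If one of these gaps has source $a_{end}$ and a target other than $a_{end}$, then none has target $a_{start}$.*

*Proof.* (1) Distinct critical gaps are not nested. We may therefore write them as $[t,t']$ and $[u,u']$ with $t<u\le\tau<t'<u'$. Let their sources and targets be $\alpha,\beta$ and $\alpha',\beta'$. By $(*)$, we have $\alpha'\notin\{\alpha,\beta\}$ and $\beta\notin\{\alpha',\beta'\}$. The remaining case is $\alpha=\beta'$. Then $\beta$ conflicts with $\beta'$, so $[t',u']$ is a gap properly contained in $[u,u']$, which is impossible.

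(2) Let $[t,t']$ have source $a_{end}$ and target $\beta\ne a_{end}$. Suppose $[u,u']$, possibly the same gap, covers $\tau$ and has target $a_{start}$. By (V1), $\tau<e<u'$. The events $(a_{end},e)$ and $(\beta,t')$ are distinct and conflict, so $e\neq t'$ by (V2). If $e<t'$, then $[e,t']$ is a gap properly contained in $[t,t']$. If $t'<e$, then $[t',e]$ is a gap properly contained in $[u,u']$. Both are impossible. ∎

**Lemma 2.** *For every $\tau$, the measurements containing $\tau$ have at most $K$ distinct left endpoints.*

*Proof.* Call these measurements *live*. The source and target of a timer are those of its gap, and the gap of a live timer covers $\tau$. Give each short action a budget of $2$ and each other action a budget of $3/2$. It suffices to pay one unit per left endpoint within these budgets. We charge as follows.

- A live timer whose source is a start costs the action of that source $1$.
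- Any other live timer costs the action of its source $1/2$ and the action of its target $1/2$.
- A live stopwatch of $a$ costs $a$ one unit, unless $a_{start}$ is the source of a live timer.

In the exceptional case, $(*)$ shows that the source is the latest start of $a$ up to $\tau$. The timer and the stopwatch then have the same left endpoint, which is already paid for.

By Lemma 1(1), each snap action belongs to at most one live timer. An action $a$ thus pays at most $1$ through its start. It pays at most $1/2$ through its end, unless that end is both source and target. In that case it pays $1$, and $a$ is short. So $a$ is within budget if it is not charged for a stopwatch.

Suppose $a$ is charged for the stopwatch of $(a,s,e)$, so that $s\le\tau<e$. Through its start it pays at most $1/2$, and only as a target. We claim that $a_{end}$ is not the target of a live timer whose source is an end. Otherwise, by $(*)$, the target event would be $(a_{end},e)$. The execution would then be predicted and $\tau\ge e-\epsilon$, so its stopwatch would not be live. Hence $a$ pays at most $1/2$ through its end, and only as the source of a gap with a different target. By Lemma 1(2), it does not pay both halves. Its total is at most $3/2$.

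It remains to pay for a live tick $[t,t+\eta)$, of which there is at most one. By the choice of $\eta$, the same timers and stopwatches are live at $\tau$ and at $t$. If one of them begins at $t$, the tick is already paid for.

Otherwise, take an event $(\alpha,t)$ of some action $a$. By (V1), a live stopwatch of $a$ would begin at $t$, so there is none. The gap of every live timer has $t$ in its interior, so by $(*)$ the action pays nothing through $\alpha$. Through its other snap action it pays at most $1$, and more than $1/2$ only in two cases.

- The other snap action is an end that conflicts with itself. Then $a$ is short.
- It is a start, and the source of a live timer $[s,s+\epsilon)$. By $(*)$, the execution ending at $t$ began at $s$. Since $0<t-s<\epsilon$, again $a$ is short.

In every case $a$ has at least one unit left, which pays for the tick. ∎

**Every accepting trace is a valid plan.** Let the *age* of $\alpha$ be the time since its last occurrence in a run, or $\infty$ if it has not occurred. The following statements hold initially and are preserved by delays and by each phase.

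- If $watch(\alpha)$ is a clock, then the value of that clock is at most the age of $\alpha$.
- If $watch(\alpha)=clear$, then the age of $\alpha$ is at least $\epsilon$, or positive in the case $\alpha=\star$.
- If $mode(a)=since(x)$, then $x$ equals the age of $a_{start}$.
- If $mode(a)=until(x)$, then the age of $a_{start}$ plus $\epsilon-x$ lies in $D_a$.

For the reset phase, note that a reset can only lower a watching clock, and never affects a clock that occurs in a mode.

The test on $\star$ makes the happening times strictly increasing. Together with the modes, this pairs the events into executions that satisfy (V1). The other tests in phase 2 and the acceptance condition give (V2) and (V3). Here we use that applying non-interfering snap actions one by one has the same result as applying them together.

**Every valid plan is an accepting trace.** Group the measurements by left endpoint. The union of each group is a half-open interval, and by Lemma 2 at most $K$ of these intervals contain any point. Going from left to right, assign clocks to the groups so that intersecting groups get different clocks.

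Take a step at every happening time and at every endpoint of a measurement. In the step at time $t$, let $B$ be the happening at $t$, or the empty set if there is none. If a group begins at $t$, reset its clock. Make the other choices as follows.

- *Watches.* After each happening, point $watch(\star)$ to its tick, and release it when the tick ends. When a timer begins, point every $open$ snap action to it. When the timer ends, release those that still watch it.
- *Modes.* Consider an execution $(a,s,e)$ with $s<e$. If it has a stopwatch, start it in mode $since(new)$. If it is also predicted, switch to $until(new)$ at $e-\epsilon$, where the timer $[e-\epsilon,e)$ begins. If it has no stopwatch, then it is predicted and $e-\epsilon\le s$. Start it in mode $until(x)$, where $x$ is the clock of that timer, or $new$ if $s=e-\epsilon$. At that moment $\epsilon-x=e-s\in D_a$.

In the reset phase at $t$, every clock that occurs in a mode serves a measurement that began before $t$ and contains $t$. It therefore differs from the clock being reset. Clocks are read before the reset phase, so all release and duration guards hold. Also, $\star$ is clear at every happening, by the choice of $\eta$.

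Finally, let $\beta$ occur at $t'$, and let a conflicting $\alpha$ have its last earlier occurrence at $t<t'$. The gap $[t,t']$ contains a critical gap, and hence a timer. All timers have length $\epsilon$, so the first timer that begins at or after $t$ ends by $t'$. This is the timer that $\alpha$ watches, so $\alpha$ is clear in phase 2 at $t'$. The remaining tests hold because the plan is valid, and the fluents stay in range because $\Pi$ is bounded. ∎

## B Proof of Theorem 3

Let $\Phi$ be a CNF formula with $\lambda\ge1$ clauses, whose variables are split into $k$ blocks of $b$ variables. Put

$$\Delta=\lambda2^b,\qquad M=(\lambda+1)k,\qquad \Theta=(M+1)\Delta .$$

### B.1 From Formulas to Walks

**Lemma 3.** *For some $W=O(b+\log(k\lambda))$, one can compute in time $2^{O(W)}$ a directed graph on $\{0,1\}^W$, a vertex $y_0$, and integers $g_1=0$ and $g_2,\dots,g_W\in[0,2k\Delta]$ with the following properties. Write $wt(y)=\sum_h g_h\,y[h]$.*

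1. *Every walk $y_0,\dots,y_j$ with $j\ge1$ has $j\le M$ and $wt(y_j)\le2k\Delta$. Moreover, $y_j[1]=1$ exactly when $j>k$, and $y_j[W]=1$ exactly when $j=M$.*
2. *If a walk $y_0,\dots,y_M$ satisfies $\sum_{r=0}^{\lambda}wt(y_{rk+i})\le\Theta$ for all $1\le i\le k$, then $\Phi$ is satisfiable.*
3. *If $\Phi$ is satisfiable, there is a walk $y_0,\dots,y_M$ for which the sequence given by $\theta_1=\dots=\theta_k=0$ and $\theta_{j+k}=\theta_j+wt(y_j)$ is nondecreasing and ends in $\theta_{M+k}=\Theta$.*

*Proof.* Write $j=rk+i$, with *round* $0\le r\le\lambda$ and $1\le i\le k$. Step $j$ of the walk guesses an assignment to block $i$, viewed as an integer $w_{r,i}\in[0,2^b)$. Put $w_i=w_{0,i}$. The weight of the step is

$$\begin{cases}\lambda(2^b-w_i)+i\Delta&\text{if }r=0,\\ w_{r,i}+k\Delta&\text{if }0<r<\lambda,\\ w_{r,i}+(2k-i)\Delta&\text{if }r=\lambda.\end{cases}$$

The vertex $y_j$ stores $j$, the two flags in (1), and this weight in binary. The $g_h$ are the corresponding powers of two on the weight field, and zero elsewhere. The vertex also stores whether the guesses so far in round $r\geq1$ satisfy clause $r$, and the contributions so far to

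$$\sigma_1=\sum_{r\ge1}\sum_i(w_{r,i}-w_i),\qquad \sigma_2=\sum_{r\ge1}\sum_i(w_{r,i}^2-w_i^2).$$

Step $i$ of round $0$ contributes $-\lambda w_i$ and $-\lambda w_i^2$, so the guesses themselves need not be remembered. All fields fit into $O(b+\log(k\lambda))$ bits, and they are all zero in $y_0$.

There is an edge from $y$ to $y'$ if some guess updates $y$ to $y'$, subject to three restrictions. The last step of a round $r\ge1$ requires clause $r$ to be satisfied. Step $M$ requires $\sigma_1=\sigma_2=0$. There is no step after $M$. This gives (1).

For (2), the $i$-th sum of weights equals $\Theta+\sum_{r\ge1}(w_{r,i}-w_i)$. Thus each $\sum_{r\geq1}(w_{r,i}-w_i)$ is at most $0$. As $\sigma_1=0$, each is exactly $0$. Therefore

$$\sum_{r\ge1}\sum_i(w_{r,i}-w_i)^2=\sigma_2-2\sum_i w_i\sum_{r\ge1}(w_{r,i}-w_i)=0 .$$

So all rounds guess the same assignment, and it satisfies every clause.

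For (3), guess the same satisfying assignment in all rounds. If $r<\lambda$, then $\theta_{j+k}=(j+1)\Delta-(\lambda-r)w_i$, which lies in $[j\Delta,(j+1)\Delta]$. If $r=\lambda$, then $\theta_{j+k}=\Theta$. ∎

### B.2 From Walks to Plans

Assume $k\ge W+4$, and put

$$R=W+3,\qquad m=\lfloor 2(k-W-1)/3\rfloor+1,\qquad \epsilon=2k\Delta m .$$

Define $d$ by $m(d+\epsilon)=2\epsilon(k-W-1)$. Then $d$ is an integer. Since $\frac23(k-W-1)<m\le k-W-1$, we have $\epsilon\le d<2\epsilon$.

The problem $\Pi_\Phi$ has $R$ *lanes* $\rho$, numbered modulo $R$. A snap action *consumes* a proposition if it requires and deletes it. For each lane $\rho$ and each **non-edge** $(y,y')$ of the graph, there is a proposition $f_{\rho,y,y'}$. The following actions exist for all $\rho$, $1\le h\le W$, $v\in\{0,1\}$ and $1\le i\le m$.

| action | duration | start consumes | end adds |
|---|---|---|---|
| $bit(\rho,h,v)$ | $\epsilon+vg_h$ | $at_{\rho,h}$; $free_\rho$ if $h=1$; $p_{m+1}$ if $h=v=1$ | $at_{\rho,h+1}$; $at_{\rho+1,1}$ if $h=1$; $last_\rho$ if $h=W$ and $v=1$; all $f_{\rho,y,y'}$ with $y'[h]\ne v$; all $f_{\rho+1,y,y'}$ with $y[h]\ne v$ |
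| $check(\rho,v)$ | $\epsilon$ | $at_{\rho,W+1}$; $turn_\rho$; all $f_{\rho,y,y'}$; $last_\rho$ if $v=1$ | $turn_{\rho+1}$; $free_{\rho-1}$; $p_1$; $done$ if $v=1$ |
| $belt(i)$ | $d$ | $p_i$ | $p_{i+1}$ |

One more action, $frame$, has duration $\Theta+2\epsilon(M+W)+\epsilon$. Its start consumes $fresh$ and adds $at_{1,1}$. Its end consumes $done$ and adds the only goal proposition.

The initially true propositions are $fresh$, $turn_1$, $free_1,\dots,free_{R-1}$, and all $f_{1,y,y'}$ with $y\ne y_0$. There are no invariants. Every duration is an integer and is at least $\epsilon$, so $\Pi_\Phi\in\mathcal P$.

**Lemma 4.** *If $\Pi_\Phi$ is solvable, then $\Phi$ is satisfiable.*

*Proof.* Take a valid plan. Its first event must be the start of $frame$, which runs only once. Shift the plan so that this event is at time $\epsilon$.

Consumptions of a proposition interfere with one another and with its additions, and two consumptions need an addition between them. This gives a *counting rule*. The $\ell$-th consumption of an initially false proposition is at least $\epsilon$ after its $\ell$-th addition. For an initially true proposition, the same holds for the $(\ell+1)$-th consumption.

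The two actions $bit(\rho,h,\cdot)$ form *stage* $h$ of lane $\rho$, and the two checks form stage $W+1$. The $\ell$-th end in a stage is at least $\epsilon$ after the $\ell$-th start. For $j=\rho+(\ell-1)R$ with $1\le\rho\le R$, let *token* $j$ consist of the $\ell$-th start and the $\ell$-th end in each stage of lane $\rho$, as far as these exist. By the counting rule, a token passes through the stages in order.

Let $t_j$ and $u_j$ be the starts of token $j$ in stages $1$ and $W+1$. The counting rule for $at_{\rho,1}$, $turn_\rho$ and $free_\rho$ gives $t_1\ge2\epsilon$ and

$$t_{j+1}\ge t_j+2\epsilon,\qquad u_{j+1}\ge u_j+2\epsilon,\qquad t_{j+R-1}\ge u_j+2\epsilon. \tag{1}$$

In each case, if the event on the left exists, so does the one on the right. In particular, token $j$ leaves its lane before token $j+R$ enters. The start and end of a token in a stage therefore belong to the same execution. Each token $j$ that reaches its check thus spells a word $y_j\in\{0,1\}^W$, and

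$$u_j\ge t_j+2\epsilon W+wt(y_j). \tag{2}$$

Consider the propositions $f_{\rho,y,y'}$ consumed at $u_j$. Only tokens congruent to $j-1$ or $j$ modulo $R$ add them. Additions by tokens up to $j-R$ were deleted by time $u_{j-R}$, and tokens from $j+R-1$ onwards begin after $u_j$. So tokens $j-1$ and $j$ supplied all of them, with the initial state acting as token $0$. If $(y_{j-1},y_j)$ were a non-edge, neither would supply $f_{\rho,y_{j-1},y_j}$. Hence the checked tokens spell a walk from $y_0$.

The end of $frame$ needs $done$, so it comes at least $2\epsilon$ after the start of some $check(\rho,1)$. That check consumes $last_\rho$. So its token, or an earlier one, has last bit $1$. By Lemma 3(1), this check belongs to token $M$. The duration of $frame$ now gives

$$u_M\le\Theta+2\epsilon(M+W). \tag{3}$$

Let $j\le M-k$. The $j$-th addition of $p_1$ is at $u_j+\epsilon$. By Lemma 3(1), the $j$-th consumption of $p_{m+1}$ is at $t_{j+k}$. The counting rule along the belt, together with (2), gives

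$$t_{j+k}\ge u_j+2\epsilon+m(d+\epsilon)\ge t_j+2\epsilon k+wt(y_j). \tag{4}$$

Fix $1\le i\le k$. Start from $t_i\ge2\epsilon i$, apply (4) $\lambda$ times, and then apply (2) and the middle inequality of (1). This yields

$$u_M\ge2\epsilon(M+W)+\sum_{r=0}^{\lambda}wt(y_{rk+i}).$$

By (3) and Lemma 3(2), $\Phi$ is satisfiable. ∎

**Lemma 5.** *If $\Phi$ is satisfiable, then $\Pi_\Phi$ is solvable.*

*Proof.* Take the walk from Lemma 3(3), and put $t_j=\theta_j+2\epsilon j$. Start $frame$ at $\epsilon$. For $j\le M$, token $j$ enters lane $j$ modulo $R$ at $t_j$. It executes the bit actions that spell $y_j$ and then a check, with $v=1$ exactly when $j=M$. If $j\le M-k$, it continues along the belt. Each action of a token starts $\epsilon$ after its previous action ends.

The check of token $j$ then starts at

$$u_j=t_j+2\epsilon W+wt(y_j)=t_{j+k}-2\epsilon(k-W).$$

A token that takes the belt leaves it at $t_{j+k}-\epsilon$, and $frame$ ends at $u_M+2\epsilon$. Since $\theta$ is nondecreasing and $wt(y_j)\le\epsilon$, the inequalities (1) hold. So no lane action overlaps itself. Neither does a belt action, because its starts are at least $2\epsilon>d$ apart. This proves (V1).

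Two snap actions of $\Pi_\Phi$ interfere only through a proposition that one of them consumes. For (V2) and (V3), it thus suffices to show that every consumption finds its proposition true and is at least $\epsilon$ away from all other events that touch it. Let token $j$ use lane $\rho$. Where an earlier token mentioned below does not exist, the initial state or $frame$ supplies the proposition. Each of the following cases meets the requirement by (1).

- $at_{\rho,1}$ is added at $t_{j-1}+\epsilon$, consumed at $t_j$, and not added again before $t_{j+R-1}+\epsilon$.
- $turn_\rho$ is added at $u_{j-1}+\epsilon$, consumed at $u_j$, and not added again before $u_{j+R-1}+\epsilon$.
- $free_\rho$ is added at $u_{j-R+1}+\epsilon$, consumed at $t_j$, and not added again before $u_{j+1}+\epsilon$.
- $at_{\rho,h}$, for $h\ge2$, is consumed $\epsilon$ after it is added and no later than $u_j$. It is not added again before $t_{j+R}$.
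- $p_i$ is added at intervals of at least $2\epsilon$, and each consumption follows an addition by exactly $\epsilon$.
- The propositions $f_{\rho,y,y'}$ are added by tokens $j-1$ and $j$ between $u_{j-R}+\epsilon$ and $u_j-\epsilon$, and not again before $t_{j+R-1}$. All of them are supplied, because every non-edge differs from the edge $(y_{j-1},y_j)$ in some bit.
- $last_\rho$ and $done$ are added only by token $M$, and are consumed $\epsilon$ later. Only the start of $frame$ touches $fresh$.

Finally, the end of $frame$ achieves the goal. ∎

### B.3 Choice of Parameters

We may assume $\delta<1$. Logarithms are to base $2$. Fix $q$, and let $\Phi$ be a $q$-CNF formula with $n$ variables and no repeated clauses, so that $\lambda=O(n^q)$. Put

$$\gamma=2q+4,\qquad \Lambda=6(\gamma+c)/\delta,\qquad b=\lceil\Lambda\log n\rceil,\qquad k=\lceil n/b\rceil,$$

and pad the last block with unused variables. Then $W=O(\log n)$, so $k\ge W+4$ for large $n$, and $\Pi_\Phi$ is computable in polynomial time. Its number of actions is

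$$N=m+2R(W+1)+1=\left(\tfrac23+o(1)\right)n/b .$$

Its largest constant is the duration of $frame$. Thus $C=O(M\epsilon)=O(k^3\lambda^22^b)$, which is at most $2^bn^\gamma$ for large $n$. Consequently

$$\begin{aligned}\log T(\Pi_\Phi)&\le\left(\tfrac32-\delta\right)N(b+\gamma\log n)+cN\log n+O(\log n)\\&\le\left(1-\tfrac{2\delta}3+\tfrac{\gamma+c}{\Lambda}+o(1)\right)n=\left(1-\tfrac\delta2+o(1)\right)n .\end{aligned}$$

By Lemmas 4 and 5, an algorithm as in part 1 of the theorem would decide satisfiability of $q$-CNF formulas in time $O(2^{(1-\delta/3)n})$ for every $q$. This contradicts SETH. Given a checker as in part 2, we could guess the certificate as the checker reads it, and so recognise unsatisfiable formulas nondeterministically in the same time. This contradicts NSETH. ∎
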